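# Policies that fulfill multi-criterion aspirations in time almost linear in the number of criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A task in a stochastic environment can be specified without a reward function, by naming $d$ evaluation metrics and a convex set in which their expected totals must lie. Dima, Fischer, Heitzig and Oliver fulfill such aspirations in finite acyclic Markov Decision Processes with the help of reference policies. They conjecture that $O(d)$ backward inductions suffice on average to find these. For a model with $N$ transitions this amounts to $O(Nd^2)$ operations, which cutting-plane methods match in the worst case up to logarithmic factors and an additive polynomial in $d$.

Here we show that the quadratic dependence on $d$ is unnecessary. For horizon $H$ and any fixed $\eta>0$, an aspiration that is feasible with margin $\delta$ can be fulfilled exactly after an expected $N(H+d\sqrt H+d^{1+\eta})+d^{O(1)}$ operations, up to factors polylogarithmic in $Nd/\delta$. The same bound covers finding $d+1$ pure reference policies. It holds for every environment, improves on the quadratic bound when $H$ is well below $d^2$, and is almost linear in the size of the input for large models with short horizons.

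## 1 Introduction

An *aspiration-based* agent is asked to bring the expected totals of several evaluation metrics into a given convex set. Dima et al. [1] give a planning algorithm for this task in finite acyclic Markov Decision Processes (MDPs). Its cost per time step is polynomial in the number $d$ of metrics. Before an episode starts, however, it needs $d+1$ *reference policies* whose values span a simplex that meets the aspiration set. No bound is proved for this preparation. On the basis of experiments, [1] conjectures that $O(d)$ passes of backward induction suffice on average. Each pass reads all $N$ transitions with their $d$ metrics, so the conjectured cost is $O(Nd^2)$.

Other approaches also solve a sequence of scalarized planning problems. That of [2] needs $O(\epsilon^{-2})$ of them for accuracy $\epsilon$. Cutting-plane methods [3,4], applied to constrained MDPs in [5], need $O(d\log(d/\epsilon))$ of them, which again gives about $Nd^2$ operations. To our knowledge, this is the best published bound for general acyclic environments that is nearly linear in $N$ and logarithmic in the accuracy.

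Alternatively, one can solve the linear program for occupancy measures [6], which has one equation per state and per metric. The fastest general solvers [7,8] and the recent strongly polynomial ones [9] are then at least quadratic in the number of states. Solvers for programs of small treewidth [10] apply only to special transition graphs, and their dependence on $d$ is at least $d^{3/2}$.

In this work, we obtain a bound that is almost linear in both $N$ and $d$ (Theorem 1). We maintain a positive flow through the environment and halve its error in each round. The idea of making such long steps by applying randomized coordinate mirror descent to a nonlinear fixed-point equation is due to Jiang, Kyng and Zöcklein [8], who use it for dense linear programs. Our version also draws on reflection-based splitting [11] and its randomized forms [12], the hyperbolic mirror map [13], coordinate rescaling [14], and sampling through sketches as in [7].

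What we add is a way to make these steps without ever projecting onto the full system of constraints. The constraints are split into three families that are processed at different speeds. Two families describe the environment. They are cheap and are satisfied to accuracy about $1/H$. The third describes the metrics and is $d$ times as expensive, but a martingale argument shows that accuracy about $1/\sqrt H$ is enough for it.

## 2 Preliminaries

*Environment.* We use the finite acyclic environments of [1], allowing the action set to depend on the state. Let $\mathcal S$ be the set of non-terminal states, all reachable from the initial state $s_0$, and let $\mathcal T(s,a)(s')$ be the transition probabilities. A *transition* is a triple $(s,a,s')$ of positive probability. There are $N$ transitions, and the longest trajectory has $H$ steps.

*Policies, values, advantages.* All policies are Markovian and may be randomized. Deterministic ones are called *pure*. Each transition carries a *Delta* $f(s,a,s')\in\mathbb R^d$. The functions $V^\pi(s)$ and $Q^\pi(s,a)$ are the expected sums of future Deltas, and $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. They can be computed in $O(Nd)$ operations, and
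$$\textstyle\sum_a\pi(a|s)A^\pi(s,a)=0.\tag{1}$$
The *feasibility set* $\mathcal V(s_0)$ consists of all values $V^\pi(s_0)$. Policies with memory do not enlarge it [1, Lemma 1].

*Flows.* For a real vector $q$ indexed by state–action pairs, put $q(s)=\sum_aq(s,a)$ and
$$(Bq)(s)=q(s)-\sum_{s^-,a}q(s^-,a)\mathcal T(s^-,a)(s)\quad(s\in\mathcal S),\qquad Fq=\sum_{s,a,s'}q(s,a)\mathcal T(s,a)(s')f(s,a,s').$$
Products and inequalities of vectors are meant coordinatewise. Expanding $A^\pi$ gives a form of the performance difference identity [15]: for all $q$ and $\pi$,
$$Fq=\sum_{s,a}q(s,a)A^\pi(s,a)+\sum_s(Bq)(s)V^\pi(s).\tag{2}$$

We say that $q$ *follows* $\pi$ if $q(s,a)=\pi(a|s)q(s)$. In that case the first sum in (2) vanishes by (1). Every $q\ge0$ follows some policy. For each $b\in\mathbb R^{\mathcal S}$, exactly one vector $\Gamma_\pi b$ follows $\pi$ and satisfies $B\Gamma_\pi b=b$, and a forward pass finds it in $O(N)$ operations. With $b_*$ the indicator vector of $s_0$, the occupancy measure of $\pi$ is $q^\pi=\Gamma_\pi b_*$, and $Fq^\pi=V^\pi(s_0)$. Finally, let $R_\pi q=q-\Gamma_\pi Bq$. Then
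$$BR_\pi q=0,\qquad FR_\pi q=\textstyle\sum_{s,a}q(s,a)A^\pi(s,a).\tag{3}$$

*Model of computation.* We count operations on real numbers, including square roots, exponentials, and draws from uniform, exponential and normal distributions.

Let $M(N,d)\ge Nd+d^3$ bound the cost of multiplying an $N\times d$ matrix by a $d\times d$ matrix, and a $d\times N$ matrix by an $N\times d$ matrix. Lotti and Romani [16] proved that the exponents of rectangular matrix multiplication satisfy $\omega(1,1,k)-k\to1$ as $k\to\infty$. Cutting the long side into pieces of length $d^k$ therefore gives, for every fixed $\eta>0$,
$$M(N,d)=O(Nd^{1+\eta})+d^{O(1)},\tag{4}$$
where the last exponent depends on $\eta$. With square pieces, the bound $\omega\le9/4$ of [17] gives $M(N,d)=O(Nd^{5/4+\eta}+d^3)$ instead.

## 3 Fulfilling aspirations

*Aspirations, margin.* An *aspiration* is a polytope $\mathcal E_0=\operatorname{conv}\{e_1,\dots,e_k\}\subset\mathbb R^d$. We count its vertices as part of $N$; boxes are treated in Section 8.1. A policy *fulfills* the aspiration if $V^\pi(s_0)\in\mathcal E_0$, and the aspiration is *feasible* if some policy does.

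We scale the metrics so that $\mathcal E_0$ and all values $V^\pi(s)$ lie in the Euclidean ball of radius $1/2$. The aspiration has *margin* $\delta$ if $\mathcal V(s_0)-\mathcal E_0$ contains the ball of radius $\delta$ around $0$. This is the case, for example, if either set contains a ball of radius $\delta$ centered at a point of the other.

**Theorem 1.** *Let $\delta\in(0,1]$ be given, put $\ell=\log(3Nd/\delta)$ and*
$$W=\ell\cdot\big(NH+Nd\sqrt{H\ell}+M(N,d)\big),$$
*and let $\tilde O$ hide powers of $\log(3Nd\ell)$.*

*(a) If the aspiration is feasible, a policy $\pi$ with $V^\pi(s_0)$ within distance $\delta$ of $\mathcal E_0$ can be computed in an expected $\tilde O(W)$ operations.*

*(b) If the aspiration has margin $\delta$, a policy $\pi$ that fulfills it exactly can be computed in an expected $\tilde O(W)$ operations.*

*(c) In both cases, for any fixed $\eta>0$, another $\tilde O(Nd^{1+\eta}+Hd^{O(1)})$ operations yield pure policies $\pi_1,\dots,\pi_{d+1}$ and convex coefficients $\lambda_i$ with $\sum_i\lambda_iV^{\pi_i}(s_0)=V^\pi(s_0)$.*

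The expectation refers only to the algorithm's own random choices, and the output is always correct. The bound in the abstract follows from (4) and from $Hd^c\le H^2+d^{2c}\le NH+d^{2c}$.

*Reduction to a point aspiration.* Add a new initial state with $k$ actions, the $j$th of which leads to the old initial state with Delta $-e_j$. The new feasibility set is $\mathcal V(s_0)-\mathcal E_0$. A policy with value $x$ in the new environment restricts to a policy whose value is within $\|x\|$ of $\mathcal E_0$. Until Section 7, all notation refers to this extended environment. All its values have norm at most $1$, so all advantages have norm at most $2$.

*Three families of constraints.* Fix a target $x\in\mathcal V(s_0)$. Let $I$ consist of all state–action pairs and all transitions, and put $n=|I|$. Then $2|\mathcal S|\le n\le2N$. Given $q>0$ following $\pi$, we look for multipliers $u\in\mathbb R^I$ that turn $q$ into an occupancy measure with value $x$. We write $qu$ for the product of $q$ with the restriction of $u$ to pairs. The requirements on $u$ define three affine subspaces:
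$$\begin{aligned}
\mathcal U_1:&\quad u(s,a,s')=u(s,a)&&\text{for all transitions},\\
\mathcal U_2:&\quad \sum_aq(s,a)u(s,a)-\sum_{s^-,a}q(s^-,a)\mathcal T(s^-,a)(s)\,u(s^-,a,s)=b_*(s)&&\text{for all }s\in\mathcal S,\\
\mathcal U_3:&\quad \sum_{s,a}q(s,a)u(s,a)A^\pi(s,a)=x-V^\pi(s_0).
\end{aligned}$$
If $q^*$ is an occupancy measure with $Fq^*=x$, then by (2) all three contain the nonnegative vector
$$u^*(s,a)=u^*(s,a,s')=q^*(s,a)/q(s,a).\tag{5}$$

*The general scheme.* Let $m(s,a)$ be one plus the number of successors of $(s,a)$, so that $\sum_{s,a}m(s,a)=n$. Put $\pi_0(a|s)=m(s,a)/m(s)$. Algorithm 1 starts from a flow with an artificial source in every state.

> **Algorithm 1.** Approaching a target $x$ in $J$ rounds
>
> 1. Put $q\gets\Gamma_{\pi_0}(b_*+\mathbf 1)$.
> 2. Repeat $J$ times:
>    - (i) Let $\pi$ be the policy that $q$ follows, and set up $\mathcal U_1,\mathcal U_2,\mathcal U_3$.
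>    - (ii) Run the process of Section 4 to obtain $\hat u_3\in\mathcal U_3$.
>    - (iii) Put $g\gets q^\pi+R_\pi(q\hat u_3)$ and $q'\gets(q+g)/2$.
>    - (iv) If $q'\ge q/4$, put $q\gets q'$. Otherwise abort.
> 3. Return the policy that $q$ follows.

By (3), $Bg=b_*$ and $Fg=x$. So each round exactly halves both $Bq-b_*$ and $Fq-x$. It remains to make step (ii) fast and to pass the test in step (iv).

## 4 Reconciling constraints at different speeds

In this section, $\mathcal U_1,\mathcal U_2,\mathcal U_3\subseteq\mathbb R^n$ are any affine subspaces with an unknown common point $u^*\ge0$, and $C=\|u^*\|_1$. Let $P_j$ be the orthogonal projection onto $\mathcal U_j$. We fix *speeds* $\alpha_j\ge1$ and a number $\Lambda\ge8$ with $n,C,\alpha_j\le e^\Lambda$, and put $\kappa=48\Lambda$.

### 4.1 Updating large coordinates more often

For each $j$ we keep two vectors $v_j,w_j\in\mathbb R^n$, initially zero. They determine a vector $u>0$, whose entry $u_i$ is the positive root of
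$$2\sum_{j=1}^3\alpha_j(u_i-v_{j,i})=\kappa/u_i.\tag{6}$$
The *residuals* of $v_j$ and $w_j$ are, respectively,
$$r_j=v_j+w_j-2P_j(w_j),\qquad r'_j=v_j+w_j-2u.$$

The $6n$ coordinates evolve as a continuous-time jump process for $t\in[0,1]$. Write a coordinate of $v_j$ or $w_j$ as $\sinh\theta$, let $r$ be its residual, and put $\alpha=\alpha_j$. This coordinate jumps
$$\text{at rate }\rho=4\alpha\cosh\theta+\alpha^2r^2,\qquad\text{from }\theta\text{ to }\theta+h,\quad h=-\alpha r/\rho.\tag{7}$$
Since $4\cosh\theta+\alpha r^2\ge4|r|$, we have $|h|\le1/4$. Also $\rho h^2\le1$. Bars denote averages over $t\in[0,1]$, and the outputs are $\hat u_j=P_j(\bar w_j)\in\mathcal U_j$.

**Lemma 1.**

*(a) $\mathbb E\sum_iu^*_i/\bar u_i\le n+C/4$.*

*(b) The expected number of jumps of $v_j$ and $w_j$ is $O(\alpha_j\Lambda(n+C))$.*

*(c) With probability at least $1-2e^{-\Lambda}$, we have $\|\bar u-\hat u_j\|_\infty\le6\Lambda/\alpha_j$ for all $j$.*

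*Proof.* We first derive an identity that holds in every state of the process. Apply $2\langle X,X-Y\rangle=\|X-Y\|^2+\|X\|^2-\|Y\|^2$ to the two pairs
$$(X,Y)=\big(v_j-u^*,\ 2P_j(w_j)-w_j-u^*\big),\qquad (X,Y)=\big(w_j-u^*,\ 2u-v_j-u^*\big).$$
Reflection in $\mathcal U_j$ preserves the distance to $u^*$, so the first $Y$ has the same norm as the second $X$. Adding the two equations gives
$$\langle v_j-u^*,r_j\rangle+\langle w_j-u^*,r'_j\rangle=\tfrac12\big(\|r_j\|^2+\|r_j'\|^2\big)+2\langle v_j-u,u-u^*\rangle.$$
Put $D=\sum_j\alpha_j(\|r_j\|^2+\|r'_j\|^2)$ and $Z=\sum_iu_i^*/u_i$. Then (6) yields
$$\sum_j\alpha_j\big(\langle v_j-u^*,r_j\rangle+\langle w_j-u^*,r'_j\rangle\big)=\tfrac12D+\kappa Z-\kappa n.\tag{8}$$

Next we define a potential. Let $\psi(y)=y\operatorname{arsinh}y-\sqrt{1+y^2}$, the convex conjugate of $\cosh$. To a coordinate with index $i$ assign
$$\varphi(\theta)=\cosh\theta-u_i^*\theta+\psi(u_i^*)\ge0,$$
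and let $\Phi$ be the sum over all $6n$ coordinates. As $\varphi(0)\le u_i^*\operatorname{arsinh}u_i^*\le2\Lambda u_i^*$, initially $\Phi\le12\Lambda C$. Moreover $2\varphi(\theta)-\cosh\theta\ge2\psi(u_i^*)-\psi(2u_i^*)\ge-2u_i^*\log2-1$, so
$$\cosh\theta\le2\varphi(\theta)+2u_i^*+1.\tag{9}$$

By Taylor's theorem, $|h|\le1/4$ and $\rho\ge4\alpha\cosh\theta$,
$$\rho\big(\varphi(\theta+h)-\varphi(\theta)\big)\le-\alpha r(\sinh\theta-u_i^*)+\tfrac12e^{1/4}\cosh\theta\,\frac{\alpha^2r^2}{\rho}\le-\alpha r(\sinh\theta-u_i^*)+\tfrac14\alpha r^2.$$
Summing and using (8), the drift of $\Phi$ is at most $-\frac14D-\kappa Z+\kappa n$. Hence
$$Y_t=\Phi_t+\int_0^t\big(\tfrac14D+\kappa Z\big)\,dt'+\kappa n(1-t)$$
is a nonnegative supermartingale with $Y_0\le12\Lambda C+48\Lambda n$, at least when stopped at the $k$th jump for any fixed $k$. Up to that jump, all quantities are bounded.

By (7) and (9), the total jump rate of $v_j$ and $w_j$ is $O(\alpha_j(\Phi+C+n+D))$. Its expected integral is therefore $O(\alpha_jY_0)$, independently of $k$. So almost surely only finitely many jumps occur, and we may let $k\to\infty$. This proves (b). Part (a) follows from $\mathbb E\int_0^1Z\,dt\le Y_0/\kappa$ and the convexity of $1/u_i$.

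For (c), Markov's inequality gives $\Phi_1\le60\Lambda e^{2\Lambda}$ except with probability $e^{-\Lambda}$. By (9), all coordinates then have $|\theta_1|\le3\Lambda$.

For one coordinate, put $X_t=\theta_t+\alpha\int_0^tr\,dt'$. Since $\rho(e^{\pm h}-1\mp h)\le\rho h^2\le1$, both processes $e^{\pm X_t-t}$ are supermartingales. Thus $|X_1|\le3\Lambda$ for all coordinates, except with probability $12ne^{1-3\Lambda}\le e^{-\Lambda}$.

When both events occur, all entries of $\bar r_j$ and $\bar r'_j$ are at most $6\Lambda/\alpha_j$ in absolute value. The claim follows from $\bar r_j-\bar r'_j=2(\bar u-\hat u_j)$. ∎

### 4.2 Simulating the process

Call an affine subspace *$k$-simple* if the coordinates are partitioned into blocks on each of which its projection has the form $P(w)=\sigma w+U(U'^{\top}w+c)$. Here $\sigma\in\{0,1\}$, the vector $c$, and the matrices $U,U'$ with at most $k$ columns are given.

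**Lemma 2.** *If each $\mathcal U_j$ is $k_j$-simple with $k_j\ge1$, then the process can be simulated and the $\hat u_j$ computed with failure probability at most $e^{-\Lambda}$. The expected number of operations until completion or failure is $\Lambda^{O(1)}(n+C)\sum_j\alpha_jk_j$.*

*Proof.* Treat the two summands of each rate in (7) as separate clocks. A jump changes one value $\cosh\theta$, at most one entry of $u$, and $O(1)$ entries of the vectors $r'_j$. We store the corresponding rates in a binary tree of partial sums, which allows updating and sampling in $O(\log n)$ operations.

This leaves the rates $\alpha_j^2r_{j,i}^2$. On a block of $\mathcal U_j$ we have $r_j=y-2Uz$, where $y=v_j+(1-2\sigma)w_j$ and $z=U'^\top w_j+c$. Only jumps of $v_j$ or $w_j$ within this block affect $y$ and $z$. Maintaining them, and evaluating one entry of $r_j$, costs $O(k_j)$.

Build a binary tree of depth at most $2\Lambda$ over the coordinates of each block, and put $\gamma=1/(20\Lambda)$. Draw a matrix $G$ with $p=\Theta(\Lambda^3)$ rows, $n$ columns and independent normal entries of mean $0$ and variance $1/p$. For a node $\nu$, a subscript $\nu$ denotes restriction to the coordinates below it. The node stores $G_\nu y_\nu$ and $G_\nu U_\nu$. These are initialized from the leaves upward in $O(npk_j)$ operations. They give the estimate $E_\nu=\|G_\nu r_{j,\nu}\|^2$ in $O(pk_j)$ operations.

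Call a state *accurate* if $E_\nu\in(1\pm\gamma)\|r_{j,\nu}\|^2$ at all nodes. By the chi-squared tail bound, any fixed state is inaccurate with probability $O(ne^{-p\gamma^2/8})$.

Each block issues *proposals* at rate $2\alpha_j^2E_{\rm root}$. A proposal walks down the tree, choosing children with probabilities proportional to their estimates. In an accurate state, leaf $i$ is proposed at a rate of at least
$$2\alpha_j^2(1-\gamma)\Big(\frac{1-\gamma}{1+\gamma}\Big)^{2\Lambda}r_{j,i}^2\ge\alpha_j^2r_{j,i}^2.$$
We compute the actual proposal rate along the walk, and accept with probability $\alpha_j^2r_{j,i}^2$ divided by it. Accepted proposals then occur at exactly the required rates, and the total proposal rate is at most three times their sum.

So the simulation can be coupled with an exact copy of the process, independent of $G$, such that they agree until the first inaccurate state. By Lemma 1(b), the exact copy visits at most $e^{O(\Lambda)}$ states except with probability $e^{-\Lambda}/2$. For a large enough constant in $p$, all these states are accurate except with probability $e^{-\Lambda}/2$.

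Every proposal or jump in family $j$ costs $\Lambda^{O(1)}k_j$, including the update of the stored sums and of the block's proposal rate. The averages $\bar w_j$ are accumulated by recording when each coordinate last jumped. Lemma 1(b) now gives the claimed bound. ∎

## 5 Halving the error

We return to Algorithm 1. Assume $J\ge\log n$, let $\Lambda=c_0\log(ndJ)$ for a sufficiently large constant $c_0$, and choose the speeds
$$\alpha_1=\alpha_2=96\Lambda H,\qquad\alpha_3=72\Lambda\sqrt{HJ}.\tag{10}$$

### 5.1 Propagating corrections through the environment

An error in flow conservation can add up over $H$ steps. An error in the action probabilities accumulates like a martingale, which is why the third family can run more slowly.

**Lemma 3.** *Let $q=\Gamma_\pi b>0$ with $b\ge0$.*

*(a) If $|c(s)|\le\epsilon q(s)$ for all $s$, then $|\Gamma_\pi c|\le\epsilon Hq$.*

*(b) If $\|\xi\|_\infty\le\epsilon$, then for all $(s,a)$,*
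$$|R_\pi(q\xi)(s,a)|\le\epsilon\,q(s,a)\sqrt{2H\log\big(\|b\|_1/q(s,a)\big)}.$$

*Proof.* (a) Let $K$ be the transition matrix of $\pi$ on $\mathcal S$, so that $K^H=0$. The state totals of $\Gamma_\pi c$ are $\sum_{k<H}(K^\top)^kc$. The state totals of $q$ satisfy $K^\top q=q-b\le q$. Hence each of the $H$ terms is bounded by $\epsilon q$ in absolute value.

(b) The map $R_\pi$ vanishes on vectors that follow $\pi$. So we may subtract a constant from $\xi$ in each state to obtain $\sum_a\pi(a|s)\xi(s,a)=0$. The values of $\xi$ in one state still lie in an interval of length $2\epsilon$.

For small $|t|$, $\pi_t=\pi(1+t\xi)$ is a policy. Let $\dot q$ be the derivative of $\Gamma_{\pi_t}b$ at $t=0$. Then $B\dot q=0$, and $\dot q-q\xi$ follows $\pi$ by the product rule. Thus $\dot q=R_\pi(q\xi)$.

Now draw a trajectory of $\pi$ from the initial distribution $b/\|b\|_1$, and let $X$ be the sum of $\xi$ along it. The event $\Omega$ that it uses $(s,a)$ has probability $p=q(s,a)/\|b\|_1$. Differentiating the probabilities of the trajectories gives $\dot q(s,a)=q(s,a)\,\mathbb E(X\mid\Omega)$. As $X$ is a sum of at most $H$ martingale differences, Jensen's inequality and Hoeffding's lemma give
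$$e^{\lambda\mathbb E(X\mid\Omega)}\le\mathbb E(e^{\lambda X})/p\le e^{\lambda^2\epsilon^2H/2}/p\qquad\text{for all }\lambda\in\mathbb R.$$
Optimizing over $\lambda$ of either sign proves the claim. ∎

**Lemma 4.** *Suppose that the conclusion of Lemma 1(c) holds in some round of Algorithm 1. Then $q'\ge q/4$. Moreover, if $u^*$ and $u^{*\prime}$ are the vectors (5) for $q$ and $q'$, then $\|u^{*\prime}\|_1\le2\sum_iu_i^*/\bar u_i$.*

*Proof.* Put $\epsilon=1/(16H)$. By (10), $\bar u$ is within $\epsilon$ of both $\hat u_1$ and $\hat u_2$ in every coordinate. The first fact gives $|\bar u(s,a,s')-\bar u(s,a)|\le2\epsilon$. Compare $B(q\bar u)$ with the equations that $\hat u_2$ satisfies. The outflow terms at $s$ differ by at most $\epsilon q(s)$. The inflow terms differ by at most $3\epsilon q(s)$, since the inflow of $q$ is at most $q(s)$. So $|b_*-B(q\bar u)|(s)\le q(s)/(4H)$.

By linearity,
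$$g-q\bar u=\Gamma_\pi\big(b_*-B(q\bar u)\big)+R_\pi\big(q(\hat u_3-\bar u)\big).$$
Lemma 3(a) bounds the first term by $q/4$. For the second, note that $q\ge1/n$ initially, so $q\ge4^{-J}/n$ throughout, while $\|Bq\|_1\le n$. The logarithm in Lemma 3(b) is therefore at most $4J$. Since $\|\hat u_3-\bar u\|_\infty\le1/(12\sqrt{HJ})$, the second term is bounded by $\sqrt8\,q/12\le q/4$.

It follows that $q'\ge q(\bar u+\frac12)/2\ge q/4$. If $i$ is the pair $(s,a)$ or one of its transitions, then $\bar u_i\le\bar u(s,a)+\frac12$. Hence $u_i^{*\prime}\le2u_i^*/\bar u_i$. ∎

### 5.2 Iterating

**Proposition 1.** *Let $x\in\mathcal V(s_0)$, $J\ge\log n$ and $\beta=2^{-J}$. Fix any occupancy measure $q^*$ with $Fq^*=x$; it need not be known. Algorithm 1 can be run in*
$$\Lambda^{O(1)}J\big(NH+Nd\sqrt{HJ}+M(N,d)\big)$$
*operations so that, with probability at least $0.9$, it returns a policy $\pi$ with positive action probabilities and*
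$$\|V^\pi(s_0)-x\|\le2n\beta,\qquad q^*\le400n\,(q^\pi+n\beta).\tag{11}$$

*Proof.* The projection onto $\mathcal U_1$ averages each pair with its transitions. The equations of $\mathcal U_2$ involve disjoint sets of variables. So both spaces are $1$-simple.

For $\mathcal U_3$, let $\mathsf A$ be the matrix with rows $q(s,a)A^\pi(s,a)^\top$. Compute $\mathsf A^\top\mathsf A$ and its pivoted Cholesky factorization. One more matrix product gives an orthonormal basis of the column space of $\mathsf A$. This exhibits $\mathcal U_3$ as $d$-simple at cost $O(M(N,d))$. Everything else in a round, apart from the simulation, costs $O(Nd)$.

Let $C_k=\|u^*\|_1$ after $k$ rounds. Initially $q(s,a)\ge m(s,a)/m(s)$, so $C_0\le\sum_sm(s)q^*(s)\le n$. Call a round *regular* if it starts with $C_k\le e^\Lambda$, the simulation does not fail, and the conclusion of Lemma 1(c) holds. Let $\mathcal G_k$ be the event that the first $k$ rounds are regular. Lemmas 1(a) and 4 give
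$$\mathbb E(C_{k+1}1_{\mathcal G_{k+1}})\le2n+\tfrac12\mathbb E(C_k1_{\mathcal G_k}),$$
so $\mathbb E(C_k1_{\mathcal G_k})\le4n$ for all $k$.

Consequently, $\mathcal G_J$ fails with probability at most $J(4n+3)e^{-\Lambda}\le0.01$. By Lemma 2 and (10), the expected work up to completion or the first irregularity obeys the stated bound. We abort after $100$ times that many operations. By Markov's inequality, with probability at least $0.97$ all rounds are regular, the time limit is respected, and $C_J\le400n$.

In that case $Bq=b_*+\beta\mathbf 1$ and $\|Fq-x\|\le\beta(|\mathcal S|+2)$ at the end. By (2), $V^\pi(s_0)=Fq-\beta\sum_sV^\pi(s)$, which gives the first inequality in (11). The second follows from $q^*\le C_Jq$ and $q=q^\pi+\beta\Gamma_\pi\mathbf 1\le q^\pi+n\beta$. ∎

*Proof of Theorem 1(a).* Take $x=0$ and $J=\lceil\log_2(2n/\delta)\rceil$. Evaluate the returned policy, and repeat until its value has norm at most $\delta$. ∎

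## 6 Removing the remaining error

Now assume that $\mathcal V(s_0)$ contains the ball of radius $\delta$ around $0$. Approaching all corners of a simplex around $0$ would cost another factor $d$. Instead, we compute one exploratory policy whose value can be adjusted a little in every direction. Take the least $J$ with
$$\beta=2^{-J}\le\delta^2/(5000\,n^4d^2),$$
so that $J=O(\ell)$, and proceed as follows.

*(i) An exploratory policy.* Run Algorithm 1 with all Deltas and the target replaced by $0$, obtaining $\pi'$. Using the true Deltas again, let $\mathsf A$ be the matrix with rows $q^{\pi'}(s,a)A^{\pi'}(s,a)^\top$.

*(ii) A counterweight.* Run Algorithm 1 with the feasible target $x=-\delta V^{\pi'}(s_0)$, obtaining $\pi''$. Put $z=V^{\pi''}(s_0)-x$.

*(iii) The correction.* Put $\xi=-\mathsf A(\mathsf A^\top\mathsf A)^{-1}z/\delta$ and $g=q^{\pi'}+R_{\pi'}(q^{\pi'}\xi)$. If the inverse exists and $g\ge0$, return the policy followed by $q=(q^{\pi''}+\delta g)/(1+\delta)$. Otherwise, or if one of the runs aborted, start again.

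*Proof of Theorem 1(b).* By (3), $Bg=b_*$ and $Fg=V^{\pi'}(s_0)-z/\delta$. Hence $Bq=b_*$ and $Fq=0$, so any returned policy has value exactly $0$. An attempt costs $\tilde O(W)$. We show that it succeeds with probability at least $0.8$.

For $i=1,\dots,d$, let $q^{+i}$ and $q^{-i}$ be occupancy measures whose values are $\pm\delta$ times the $i$th unit vector. In step (i), apply Proposition 1 with $q^*$ the average of these $2d$ measures. With probability at least $0.9$, all of them satisfy $q^{\pm i}\le800nd\,(q^{\pi'}+n\beta)$.

Given a unit vector $y$, choose $i$ with $|y_i|\ge1/\sqrt d$. By (2),
$$\frac{2\delta}{\sqrt d}\le\Big|\sum_{s,a}(q^{+i}-q^{-i})(s,a)\,\langle A^{\pi'}(s,a),y\rangle\Big|\le800nd\big(\sqrt n\,\|\mathsf Ay\|+2n^2\beta\big).$$
By the choice of $\beta$, this implies $\|\mathsf Ay\|\ge\delta/(800(nd)^{3/2})$. In particular, $\mathsf A^\top\mathsf A$ is invertible.

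With conditional probability at least $0.9$, step (ii) gives $\|z\|\le2n\beta$. Then
$$\|\xi\|_\infty\le\|\xi\|\le1600\,n(nd)^{3/2}\beta/\delta^2\le1/(3n)\le1/(3H).$$
Since $|B(q^{\pi'}\xi)|(s)\le2\|\xi\|_\infty q^{\pi'}(s)$, Lemma 3(a) gives $|R_{\pi'}(q^{\pi'}\xi)|\le(1+2H)\|\xi\|_\infty q^{\pi'}\le q^{\pi'}$. Thus $g\ge0$. ∎

## 7 Determining pure reference policies

We return to the original environment and decompose a given policy. We use the fast Carathéodory algorithm of [18]. It rewrites a convex combination of $k$ points in $\mathbb R^d$ as a convex combination of at most $d+1$ of them in $O(kd+d^4\log k)$ operations.

**Proposition 2.** *Given any policy $\pi$, one can write $V^\pi(s_0)$ as a convex combination of the values of $d+1$ pure policies in $\tilde O(Nd^{1+\eta}+Hd^{O(1)})$ operations.*

*Proof.* Group the states into $H$ layers by the largest number of steps that can follow them. Process the layers in decreasing order of this number, so that every transition leads to a later layer or a terminal state.

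We maintain at most $d+1$ policies $\pi_i$, their values, and convex coefficients $\lambda_i$ with $\sum_i\lambda_iV^{\pi_i}(s_0)=V^\pi(s_0)$. Each $\pi_i$ is deterministic on the processed layers and equals $\pi$ on the others. Initially there is just $\pi$.

Let the next layer have $k$ state–action pairs. By (1) and (2), replacing $\pi_i$ on this layer by a deterministic rule $\tau$ changes its value by
$$\Delta_i(\tau)=\sum_{s\text{ in the layer}}q^{\pi_i}(s)A^\pi(s,\tau(s)).$$
Order the actions in each state. For $t\in[0,1)$, let $\tau_t(s)$ be the action at quantile $t$ of $\pi(\cdot|s)$. By (1), $\sum_i\lambda_i\Delta_i(\tau_t)$ has mean zero for uniform $t$.

As $t$ increases, $\tau_t$ undergoes at most $k$ switches, each in one state. So all values of $\sum_i\lambda_i\Delta_i(\tau_t)$ can be listed in $\tilde O(kd)$ operations. Carathéodory reduction selects $t_0\le\dots\le t_d$ and convex coefficients $\mu_j$ with $\sum_{i,j}\lambda_i\mu_j\Delta_i(\tau_{t_j})=0$.

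The vectors $\Delta_i(\tau_{t_0})$ for all $i$ are given by one matrix product whose inner dimension is at most $k$. Passing from $t_j$ to $t_{j+1}$ requires another product, whose inner dimension is the number of switches in between. These dimensions sum to at most $2k$. By (4), all $\Delta_i(\tau_{t_j})$ are obtained in $O(kd^{1+\eta})+d^{O(1)}$ operations. We now know the values of $(d+1)^2$ policies whose mixture with coefficients $\lambda_i\mu_j$ has value $V^\pi(s_0)$. A second Carathéodory reduction restores the invariant.

Each surviving policy stores only its rule and its state probabilities on the current layer, together with pointers to its ancestors at distances $1,2,4,\dots$. The probabilities $q^{\pi_i}(s)$ in later layers are then obtained by summing over incoming transitions, with an ancestor lookup of cost $O(\log H)$ for each. This takes $\tilde O(Nd)$ operations overall. Summing over the layers proves the proposition, and with it Theorem 1(c). ∎

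## 8 Discussion and conclusion

### 8.1 Special cases

*Short horizons.* Suppose that $H$ and $\log(N/\delta)$ are $d^{o(1)}$, and that $N$ exceeds a large enough power of $d$. Then the whole preparation takes $O(Nd^{1+\eta})$ operations for any fixed $\eta>0$. The table of Deltas alone has $Nd$ entries.

*Probabilities of events.* Bounds on the probabilities of $d$ events give an aspiration $\prod_i[l_i,u_i]$, whose $2^d$ vertices need not be listed. In the reduction of Section 3, start instead with a uniformly random move to one of $d$ new states. In the $i$th of these, offer two actions leading to the old initial state, with Deltas $-dl_i$ and $-du_i$ times the $i$th unit vector. This adds $3d$ transitions and again produces the feasibility set $\mathcal V(s_0)-\mathcal E_0$. The necessary rescaling by $O(d)$ changes $\ell$ by a constant factor, so Theorem 1 applies.

### 8.2 Relationship to aspiration propagation

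The policy of Theorem 1(b) can be executed directly, at a cost per time step that does not depend on $d$. Part (c) supplies the reference policies that the aspiration propagation of [1] requires, for an agent that wants its freedom to apply safety criteria during an episode. Tabulating the reference simplices at all states and actions takes a further $O(Nd^2)$ operations and is not included in our bound. Nowhere in our construction is a maximizing policy computed.

### 8.3 Limitations

We replace the search heuristic of [1] and do not settle the conjecture about that particular heuristic. For $H$ of order $d^2$ or more, and for small $d$, cutting-plane methods keep the better bound. Our dependence on the margin is $\log^{3/2}(1/\delta)$ up to lower-order factors, the term $M(N,d)$ relies on fast matrix multiplication, and we have not analyzed finite precision. Whether almost linear time is possible for every horizon remains open.
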